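# Mediation Analysis Without Effect Homogeneity: Using Baseline Covariates Interacted with Random Assignment as Instruments for a Transformed Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Random assignment of a treatment leaves the relationship between a mediator and the outcome open to unmeasured confounding. Small (2011) showed that instruments formed by interacting baseline covariates with assignment give consistent estimates of the average direct and mediator effects under two conditions: the covariates modify neither effect, and a subject's mediator value is independent of his or her gain from it. We replace both conditions, and the linear outcome model, by one strictly weaker condition. It allows the unmeasured confounder to modify both effects, to drive the mediator and to be associated with the covariates. We make three contributions. First, we identify average effects, and in nonparametric latent variable models the distribution of every potential outcome, without rank similarity or a negative control outcome. Second, we give a relevance condition that is sufficient and, under positivity, necessary. With $J\ge2$ latent classes and $k$ mediator levels, identification holds generically if and only if the covariates take at least $(2k-1)J$ values. Third, we construct one estimator that is consistent under either Small's assumptions or ours, and give conditions for asymptotic normality and a sensitivity analysis.

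Keywords: Causal Inference, Mediation Analysis, Instrumental Variables, Effect Heterogeneity.

## 1. Introduction

A trial that shows a treatment to work usually raises the question of why it works. In the PROSPECT study (Bruce et al., 2004), older primary care patients assigned to a depression specialist became less depressed and also took more antidepressants. A health system deciding what to fund needs to know how much of the benefit came from the drugs. The regression method of Baron and Kenny (1986) answers this question under sequential ignorability, which rules out unmeasured common causes of drug use and depression.

Ten Have et al. (2007), Dunn and Bentall (2007) and Albert (2008) allowed such causes by using interactions between baseline covariates and assignment as instrumental variables (IVs). Small (2011, Proposition 1) extended the method to effects that differ between subjects. He required that the covariates not modify the effects and that the mediator be conditionally independent of its own effect. Both requirements can fail in an ordinary situation. Suppose that the drug's effect depends on the unmeasured severity of the illness. The first requirement then typically fails if the covariates predict severity, and the second if severity influences who takes the drug.

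Later work has used other restrictions or additional data. Reardon and Raudenbush (2013), Sun, Cui and Tchetgen Tchetgen (2022) and Fu (2024) impose zero covariance or independence conditions on the heterogeneous effects. The work closest to ours is that of Bruneel-Zupanc and Beyhum (2024), whose causal diagram we share. Their identification results require rank invariance or similarity of a continuous outcome, or homogeneous additive effects, or, for local effects, a homogeneous direct effect and a covariate value at which assignment does not move the mediator. Proximal mediation analysis (Dukes, Shpitser and Tchetgen Tchetgen, 2023; Zhang, Shan and Li, 2026) permits general heterogeneity. It needs two proxies for the confounder, at least one of which is unrelated to the mediator given the confounder.

We show that in a trial these requirements can be avoided when the outcome is itself informative about the confounder. Within a covariate level, randomization gives the confounder the same distribution in both arms. This equality reveals how outcomes observed at one level of treatment and mediator translate into outcomes at another. The cost is a stronger relevance condition on the covariates, which we characterize.

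Several ingredients are borrowed. Adjusting the outcome until the arms agree is the principle of g-estimation (Robins, 1994). A function with a prescribed conditional mean given a confounder is a bridge function (Miao, Geng and Tchetgen Tchetgen, 2018; Park, Richardson and Tchetgen Tchetgen, 2024). Those authors apply it to a separate proxy, and we apply it to the outcome. Wu and Mao (2025) assume that the law of the treated outcome given the untreated outcome is stable across trials, which resembles a special case of our model.

Sections 2 and 3 give the notation and the model, and Section 4 reviews Small's result. Section 5 contains the identification and estimation results and a numerical example. Section 6 treats sensitivity analysis, and Section 7 discusses limitations.

## 2. Setup and Notation

We observe $N$ independent copies of $(X,R,M,Y)$. Here $X$ contains the baseline covariates, $R\in\{0,1\}$ is the assignment, $M\in\mathcal M\subset\mathbb R$ is the mediator and $Y\in\mathbb R$ is the outcome. The potential mediators and outcomes are $M^{(r)}$ and $Y^{(r,m)}$, with $M=M^{(R)}$ and $Y=Y^{(R,M)}$. Randomization means that $R$ is independent of the collection of all baseline and potential variables, and that $\pi=P(R=1)\in(0,1)$ is known. All variables take values in Borel spaces, and $Y^{(r,m)}$ is jointly measurable in $m$ and the sample point.

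For a function $h(r,m,y)$ we also write $h$ for the random variable $h(R,M,Y)$. With $D=R/\pi-(1-R)/(1-\pi)$,
$$E(Dh\mid X)=E(h\mid R=1,X)-E(h\mid R=0,X).$$
We call an integrable $h$ **balanced** if this difference is zero almost surely. Balance is a property of the observed distribution.

Fix a **target** $(r^*,m^*)$ and write $Y^*=Y^{(r^*,m^*)}$. Fix a function $\phi$ for which $\phi(Y)$ and all $\phi(Y^{(r,m)})$ are integrable. Our parameter is
$$\psi=E\,\phi(Y^*).$$
Taking $\phi(y)=y$ and contrasting targets gives the average direct effect $\theta_R=E(Y^{(1,0)}-Y^{(0,0)})$ and the average mediator effect $\theta_M=E(Y^{(0,1)}-Y^{(0,0)})$. A parameter is identified in a class of models if it has the same value in all members of the class that produce the observed distribution.

## 3. Model

Our leading model has an unobserved baseline variable $U$ such that
$$\{Y^{(r,m)}\}_{r,m}\ \perp\!\!\!\perp\ (X,M^{(0)},M^{(1)})\ \big|\ U. \tag{1}$$
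The joint law of $(X,U,M^{(0)},M^{(1)})$ is unrestricted. The covariates may therefore predict the outcome through $U$ and may affect the mediator directly. One possible choice of $U$ is the untreated outcome $Y^{(0,0)}$.

Let $K_{rm}(\cdot\mid u)$ be the law of $Y^{(r,m)}$ given $U=u$, and put
$$g^h_{rm}(u)=\int h(r,m,y)\,K_{rm}(dy\mid u),\qquad \mu(u)=\int\phi(y)\,K_{r^*m^*}(dy\mid u).$$
By (1) and randomization,
$$E(h\mid R,M,X,U)=g^h_{RM}(U),\qquad E\{\phi(Y^*)\mid R,M,X,U\}=\mu(U). \tag{2}$$

For finite $\mathcal M$, (1) alone says nothing, since $U$ could list all the potential outcomes. It acquires content when each potential outcome is informative about $U$. We use three versions of this idea, each with (1) in force and $\mathcal M$ finite.

**(a) Latent classes.** $U$ takes $J$ values, and for each $(r,m)$ the $J$ laws $K_{rm}(\cdot\mid u)$ are linearly independent. For $J=2$ this says only that the two classes have different outcome distributions.

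**(b) One factor.** $U$ is real and $E(Y^{(r,m)}\mid U)=\alpha_{rm}+\beta_{rm}U$, with every $\beta_{rm}\ne0$.

**(c) Unknown scales with noise.** $U$ is real and $Y^{(r,m)}=G_{rm}(U+e_{rm})$. The $G_{rm}$ are unknown monotone bijections of $\mathbb R$. Each $e_{rm}$ is independent of $U$ and has an unknown characteristic function $\chi_{rm}$ without zeros.

All three allow treatment–mediator interaction, effects that vary with $U$, and violations of rank similarity.

## 4. Review of the Two Stage Least Squares Approach

Small (2011) takes $E(Y^{(0,0)}\mid X)$ to be linear and assumes that subject $i$ has
$$Y_i^{(r,m)}=Y_i^{(0,0)}+\theta_{R_i}r+\theta_{M_i}m. \tag{3}$$
His conditions are the following.

- **(IV-A1)** Adding $RX$ to $(1,R,X)$ changes the best linear predictor of $M$.
- **(IV-A2)** $E(\theta_{R_i}\mid X_i)=\theta_R$ and $E(\theta_{M_i}\mid X_i)=\theta_M$.
- **(IV-A3)** $M_i\perp\!\!\!\perp\theta_{M_i}\mid R_i,X_i$.

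Under these conditions, two stage least squares with instruments $RX$ is consistent for $(\theta_R,\theta_M)$. In our terminology, the reason is that $y-\theta_Rr-\theta_Mm$ is balanced. This adjustment is the same for all subjects with given $r$ and $m$. We will let it depend on the subject's outcome as well.

## 5. Instrumental Variables Approach with a Transformed Outcome

Let $\mathcal H$ be a linear space of integrable adjustments $\gamma(r,m,y)$ with $\gamma(r^*,m^*,\cdot)\equiv0$. Examples are:

- $\mathcal H_0=\mathrm{span}\{r-r^*,\,m-m^*\}$;
- $\mathcal H_1$, the adjustments that are affine in $y$ at each $(r,m)$;
- $\mathcal H_\infty$, all bounded measurable adjustments.

We use two conditions.

- **(IV-B1)** Every balanced $\gamma\in\mathcal H$ has $E\gamma=0$.
- **(IV-B2)** Some $\gamma_0\in\mathcal H$ satisfies $E\{\phi(Y)-\gamma_0\mid R,X\}=E\{\phi(Y^*)\mid X\}$.

Condition (IV-B1) is a relevance condition and concerns only the observed distribution. It has the form used by Severini and Tripathi (2006) for functionals of nonparametric IV regressions. Condition (IV-B2) replaces (3), (IV-A2) and (IV-A3).

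**Proposition 1.**

(i) Under (3), (IV-A2) and (IV-A3), condition (IV-B2) holds for $\phi(y)=y$ and every $\mathcal H\supset\mathcal H_0$. Also, (IV-A1) implies (IV-B1) for $\mathcal H_0$.

(ii) Under (1), condition (IV-B2) holds if some $h=\phi-\gamma_0$ with $\gamma_0\in\mathcal H$ satisfies
$$g^h_{rm}=\mu\quad\text{for all }r,m. \tag{4}$$
Such an $h$ exists in model (a) for every $\phi$ with $\mathcal H=\mathcal H_\infty$. It exists in model (b) for $\phi(y)=y$ with $\mathcal H=\mathcal H_1$.

**Proof.** (i) Take $\gamma_0=\theta_R(r-r^*)+\theta_M(m-m^*)$. Then
$$Y_i-\gamma_0=Y_i^{(0,0)}+\theta_Rr^*+\theta_Mm^*+(\theta_{R_i}-\theta_R)R_i+(\theta_{M_i}-\theta_M)M_i .$$
Given $(R_i,X_i)$, the last two terms have mean zero by randomization, (IV-A2) and (IV-A3). The remaining terms have mean $E(Y_i^*\mid X_i)$.

Next, let $\tau_M(X)=E(DM\mid X)$. The function $c_1(r-r^*)+c_2(m-m^*)$ is balanced exactly when $c_1+c_2\tau_M(X)=0$. This forces $c_1=c_2=0$ unless $\tau_M$ is constant. If $\tau_M$ is constant, then $E(M\mid R,X)=f(X)+\tau_MR$ for some $f$. By randomization, the residual of $f(X)$ from its projection on $(1,X)$ is orthogonal to $R$ and $RX$, so (IV-A1) fails.

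(ii) By (2) and (4), $E(h\mid R,X)=E\{\mu(U)\mid X\}=E\{\phi(Y^*)\mid X\}$.

In model (a), consider the map $f\mapsto(\int f\,dK_{rm}(\cdot\mid u))_u$ from bounded functions to $\mathbb R^J$. It is onto, because a nonzero vector orthogonal to its range would give a linear dependence among the $J$ laws. Off the target we can therefore choose a bounded $\gamma_0(r,m,\cdot)$ with $g^{\gamma_0}_{rm}=g^\phi_{rm}-\mu$. At the target, $\gamma_0=0$ satisfies the same equation.

In model (b), take $h=\alpha_{r^*m^*}+\beta_{r^*m^*}(y-\alpha_{rm})/\beta_{rm}$. $\Box$

The example in Section 5.4 shows that (IV-B2) is strictly weaker than Small's conditions. In PROSPECT, model (a) would allow several unobserved types of depression. Each type could have its own response to the drug and to the specialist, and its own tendency to take the drug.

Condition (IV-B2) can also accommodate a confounder affected by treatment, such as illness during follow-up. Suppose that model (a) holds within arm $r$ with a class variable $U^{(r)}$. Suppose also that $U^{(1)}$ given $(U^{(0)},X)$ follows an invertible transition matrix $T$ that does not depend on $X$. Choose vectors with $s_0=Ts_1$ and $s_{r^*}=\mu$, and choose $h$ as above with $g^h_{rm}=s_r$. Then $E(h\mid R=r,X)=E\{s_r(U^{(r)})\mid X\}$ equals $E\{\phi(Y^*)\mid X\}$ in both arms.

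The next result shows that (IV-B1) is the right relevance condition. Its converse part uses a positivity assumption.

- **(P)** There are a probability measure $\nu$ and a constant $c>0$ such that $\mu$ is not $\nu$-almost surely constant and, for all $r,m,u$,
$$P(U\in\cdot\mid M^{(r)},X)\ge c\nu,\qquad K_{rm}(\cdot\mid u)\ge c\int K_{rm}(\cdot\mid u')\,\nu(du').$$

For finitely valued variables, (P) holds if all these conditional probabilities are positive and $\mu$ is not constant.

**Proposition 2.**

(i) Under (IV-B1) and (IV-B2), $\psi$ is identified. The equation
$$E[D\{\phi(Y)-\gamma\}\mid X]=0 \tag{5}$$
has a solution $\gamma\in\mathcal H$, and every solution gives $\psi=E\{\phi(Y)-\gamma\}$.

(ii) Assume (1), (4) and (P), and suppose that some bounded balanced $\gamma\in\mathcal H$ has $E\gamma\neq0$. Then every number in an open interval around $\psi$ is the value of $\psi$ in a model that satisfies (1) and (4) and has the same observed distribution.

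In particular, under (P) and with $\mathcal H=\mathcal H_\infty$, the parameter $\psi$ is identified in the model given by (1) and (4) if and only if (IV-B1) holds.

**Proof.** (i) By (IV-B2), $\gamma_0$ solves (5) and $E\{\phi(Y)-\gamma_0\}=\psi$. Any other solution differs from $\gamma_0$ by a balanced element of $\mathcal H$, which has mean zero.

(ii) We alter the law of $U$ and compensate in the outcome laws. Linear reparametrizations of this kind are familiar for finite mixtures (Henry, Kitamura and Salanié, 2014). Here the reparametrization must also preserve randomization.

For a signed measure $\zeta$, write $\zeta(g)=\int g\,d\zeta$ and $\zeta K=\int K(\cdot\mid u)\,\zeta(du)$. Choose $t$ with $0<\nu(\mu>t)<1$ and set
$$d\eta=\{1(\mu>t)-\nu(\mu>t)\}\,d\nu .$$
Then $\eta$ has total mass zero, $|\eta|\le\nu$, and $\kappa=\eta(\mu)>0$.

Write $g_{rm}=g^\gamma_{rm}$, and let $z_{rmx}$ be the law of $U$ given $M^{(r)}=m$ and $X=x$. For $|\epsilon|\le c/(2\sup|\gamma|)$ define
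$$z'_{rmx}=z_{rmx}+\epsilon\,z_{rmx}(g_{rm})\,\eta,\qquad 
K'_{rm}(\cdot\mid u)=K_{rm}(\cdot\mid u)-\frac{\epsilon\,g_{rm}(u)}{1+\epsilon\,\eta(g_{rm})}\;\eta K_{rm}.$$
The coefficients of $\eta$ and $\eta K_{rm}$ are at most $c$ in absolute value. By (P), $z'$ and $K'$ are therefore probability measures, bounded above by $2z$ and $2K$. We keep the laws of $(X,M^{(0)})$ and $(X,M^{(1)})$ unchanged and check four facts.

*The new model is randomized and satisfies (1).* Averaging $z'_{rmx}$ over $M^{(r)}$ given $X=x$ yields
$$P(U\in\cdot\mid X=x)+\epsilon\,E(\gamma\mid R=r,X=x)\,\eta. \tag{6}$$
This does not depend on $r$, because $\gamma$ is balanced. Draw $X$, and then draw $U$ from (6). Draw $M^{(0)}$ and $M^{(1)}$ independently given $(U,X)$, from the conditional laws implied in the two arms. Let $Y^{(r,m)}$ be the quantile function of $K'_{rm}(\cdot\mid U)$ evaluated at an independent uniform variable. Finally, draw $R$ independently.

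*The observed distribution is unchanged.* Dropping subscripts, $z'(g)=z(g)\{1+\epsilon\eta(g)\}$. The law of $Y$ given $(R,M,X)$ is therefore
$$z'K'=z'K-\epsilon\,z(g)\,\eta K=zK.$$

*Equation (4) still holds.* Since $g_{r^*m^*}=0$, the outcome law at the target is unchanged, and so is $\mu$. Put $h'=h+\epsilon\kappa\gamma$. Its mean under $K'_{rm}(\cdot\mid u)$ is
$$\mu+\epsilon\kappa g-\frac{\epsilon g}{1+\epsilon\eta(g)}\,\{\kappa+\epsilon\kappa\,\eta(g)\}=\mu .$$

*The parameter moves.* Integrating $\mu$ against (6) and averaging over $X$ gives $\psi'=\psi+\epsilon\kappa E\gamma$. $\Box$

### 5.1 Distributions and natural effects

Let $\mathcal M$ be finite. The following version of (IV-A1) asks the interaction to be informative at each value of the confounder.

- **(IV-C)** If bounded functions $g_{rm}$ satisfy $E\{D\,g_{RM}(U)\mid X\}=0$, then the variables $g_{rm}(U)$ are all almost surely equal.

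Under (1), condition (IV-C) implies (IV-B1) whenever the functions $g^\gamma_{rm}$ are bounded, because $g^\gamma_{r^*m^*}=0$. It also lets us work without assuming that (4) is solvable for a prespecified $\phi$.

**Proposition 3.** Assume (1).

(i) Suppose that (IV-C) holds and that the functions $h(r^*,m^*,\cdot)$, with $h$ bounded and balanced, separate probability measures on $\mathbb R$. The latter is a property of the observed distribution. Then the joint law of $(Y^*,R,M,X)$ is identified among models satisfying (1) and (IV-C). If this is so for every target, the laws of all $Y^{(r,M^{(r')})}$ are identified, and hence so are the natural direct and indirect effects.

(ii) The separation property holds for every target in models (a) and (c).

(iii) Let $M$ be binary and $X=(X_1,X_2)$, where $X_2$ takes three values $j$. Write $p_{rj}(u)=P(M^{(r)}=1\mid U=u,X_2=j)$. Then (IV-C) holds under the following conditions:

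1. $M^{(r)}\perp\!\!\!\perp X_1\mid U,X_2$, and $P(X_2=j\mid U)>0$ for each $j$.
2. Within each level of $X_2$, a bounded $g$ with $E\{g(U)\mid X\}=0$ has $g(U)=0$ almost surely.
3. For almost every $u$, the three points $(p_{0j}(u),p_{1j}(u))$ are not collinear.

**Proof.** (i) Let $h$ be bounded and balanced. By (2) and (IV-C), $g^h_{RM}(U)=g^h_{r^*m^*}(U)$ almost surely. Applying (2) again gives
$$E\{h(r^*,m^*,Y^*)\mid B\}=E(h\mid B)$$
for every event $B$ of positive probability that is determined by $(R,M,X)$. The right side is observed, so separation determines the law of $Y^*$ given $B$. The last claim follows from
$$P(Y^{(r,M^{(r')})}\in\cdot)=\sum_mP(Y^{(r,m)}\in\cdot,\ M=m\mid R=r').$$

(ii) By (2) and randomization, $h$ is balanced whenever $g^h_{rm}$ does not depend on $(r,m)$. In model (a), Proposition 1 supplies such a bounded $h$ with any prescribed bounded $h(r^*,m^*,\cdot)$.

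In model (c), take the real and imaginary parts of
$$h_t(r,m,y)=\exp\{itG_{rm}^{-1}(y)\}/\chi_{rm}(t),\qquad t\in\mathbb R .$$
These functions are bounded, and $g^{h_t}_{rm}(u)=e^{itu}$. The integrals of the $h_t(r^*,m^*,\cdot)$ against a probability measure determine the characteristic function of its image under $G^{-1}_{r^*m^*}$. They therefore determine the measure.

(iii) By condition 1, $E\{Dg_{RM}(U)\mid X\}=E\{\Delta_{X_2}(U)\mid X\}$, where
$$\Delta_j=(g_{10}-g_{00})+(g_{11}-g_{10})\,p_{1j}-(g_{01}-g_{00})\,p_{0j}.$$
If this conditional mean vanishes, conditions 1 and 2 give $\Delta_j(U)=0$ almost surely for all three $j$. By condition 3, the three differences in parentheses then vanish. $\Box$

One continuous covariate can be enough. Let $X_1$ be a baseline score with a positive density, and let $X_2$ record which of three intervals contains it. Suppose that $U\mid X\sim N(X_1,1)$ and that $P(M^{(r)}=1\mid U,X)=\mathrm{expit}(\omega_{rX_2}+U)$. Condition 1 is immediate, and condition 2 is completeness of the normal location family.

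For condition 3, the determinant with rows $(1,p_{0j}(u),p_{1j}(u))$ is analytic in $u$. After division by $e^{2u}$, it tends as $u\to-\infty$ to the determinant with rows $(1,e^{\omega_{0j}},e^{\omega_{1j}})$. If that limit is nonzero, the zeros in $u$ are isolated and condition 3 holds. In model (c), every potential outcome distribution is then identified, although all the $G_{rm}$ and all the noise laws are unknown.

### 5.2 The number of covariate values needed

Consider model (a) with $J\ge2$ classes, $k\ge2$ mediator levels and $L$ covariate values. Let $Y$ be finitely valued. Fix positive probabilities $P(X=x)$ and $K_{rm}(y\mid u)$ for which $\mu$ is not constant. The remaining parameters are the positive vectors
$$z_x^{rm}=\big(P(U=u,\,M^{(r)}=m\mid X=x)\big)_u\in\mathbb R^J .$$
Their only constraint is that $\sum_mz^{0m}_x=\sum_mz^{1m}_x$ is a probability vector.

**Proposition 4.** The following holds for Lebesgue almost every choice of these vectors.

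(i) If $L\ge(2k-1)J$, then (IV-C) holds and $\psi$ is identified in model (a), even when $J$ is unknown.

(ii) If $L<(2k-1)J$, then $\psi$ is not identified in model (a), even when $J$ is known.

**Proof.** By symmetry take $r^*=0$, and let $d=(2k-1)J$. Put $a_x=(z_x^{1m})_m$ and $c_x=(z_x^{0m})_{m\neq m^*}$. These determine $z_x^{0m^*}$. Each row $(a_x,c_x)$ ranges freely over an open subset of the hyperplane $\Pi=\{(a,c):\mathbf 1^Ta=1\}$ in $\mathbb R^d$.

Subtracting $g_{0m^*}$ from every $g_{rm}$ does not change $E\{Dg_{RM}(U)\mid X\}$. We may therefore take $g_{0m^*}=0$ and stack the other functions into vectors $g_1$ and $g_0$. Then
$$E\{Dg_{RM}(U)\mid X=x\}=g_1^Ta_x-g_0^Tc_x .$$

(i) Condition (IV-C) says that the $L$ rows span $\mathbb R^d$. Since $\Pi$ spans $\mathbb R^d$ and $L\geq d$, some $d\times d$ minor is a nonzero polynomial on $\Pi^L$. It is therefore nonzero almost everywhere. At such points (IV-B1) holds for $\mathcal H_\infty$. Every model of type (a) satisfies (IV-B2), so Proposition 2(i) applies.

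(ii) Let $\bar c=\sum_xP(X=x)c_x$. We claim that the $L$ rows and $(0,\bar c)$ are linearly independent almost everywhere. The minors are polynomials on $\Pi^L$, so one configuration in $\Pi^L$ suffices.

Choose $o=(a,c)\in\Pi$ with $c\neq0$. The direction space $\Pi_0$ of $\Pi$ contains $(0,c)$ and has dimension $d-1\ge L$. Choose $v_1,\dots,v_{L-1}\in\Pi_0$ that together with $(0,c)$ are linearly independent. Define $v_L$ by $\sum_xP(X=x)v_x=0$, and take the rows to be $o+v_x$. Then $\bar c=c$, and the rows have the same span as $o,v_1,\dots,v_{L-1}$. Since $o\notin\Pi_0$, the claim follows.

Hence, almost everywhere, there is a vector $(g_1,-g_0)$ that is orthogonal to all the rows and has $g_0^T\bar c\neq0$. As in the proof of Proposition 1, choose $\gamma\in\mathcal H_\infty$ with $g^\gamma=g$. This $\gamma$ is balanced, and $E\gamma=E(\gamma\mid R=0)=g_0^T\bar c\ne0$. Proposition 2(ii) applies with $\nu$ uniform. For small $\epsilon$ the perturbed outcome laws remain linearly independent, so the perturbed model is of type (a) with $J$ classes. $\Box$

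With a binary mediator and two classes, six covariate values are thus generically necessary and sufficient. This includes binary outcomes.

### 5.3 Estimation

Let $\mathcal H$ be a separable reproducing kernel Hilbert space, possibly of finite dimension. Write $\gamma(R,M,Y)=\langle\gamma,\Phi\rangle$, and assume that $E\|\Phi\|^2$ and $E\phi(Y)^2$ are finite.

Let $\Psi(X)\in\ell^2$ be bounded in norm. Assume that $E\{f(X)\Psi(X)\}=0$ implies $f(X)=0$ for integrable $f$. Dummy variables serve when $X$ is finitely valued. In general, one can take $2^{-j}$ times the indicator of the $j$th set in a countable generating algebra. The instruments $D\Psi(X)$ are functions of the covariates interacted with centered assignment.

Define
$$A\gamma=E\{D\Psi(X)\gamma\},\qquad b=E\{D\Psi(X)\phi(Y)\},\qquad l=E\Phi,$$
and let hats denote the corresponding sample means. Equation (5) is $A\gamma=b$, and (IV-B1) says that $l\perp\ker A$. The estimator has two steps.

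1. With $\lambda=N^{-3/4}$, let $\hat\gamma$ minimize $\|\hat A\gamma-\hat b\|^2+\lambda\|\gamma\|^2$ over $\mathcal H$.
2. Let $\hat\psi$ be the sample mean of $\phi(Y_i)-\hat\gamma(R_i,M_i,Y_i)$.

Step 1 is Tikhonov regularization, as in Darolles et al. (2011). The condition in part (ii) below is of the type used by Bennett et al. (2022).

**Proposition 5.** Assume (IV-B1) and (IV-B2). Let $\gamma^\dagger$ be the solution of (5) of least norm, and let $h=\phi-\gamma^\dagger$.

(i) $\hat\psi\to\psi$ in probability.

(ii) Suppose that $l=A^*Af$ for some $f\in\mathcal H$. Put $v=Af$ and $q=1-D\langle v,\Psi(X)\rangle$. Then $\sqrt N(\hat\psi-\psi)$ converges in law to a normal variable with mean zero and variance $\mathrm{Var}(qh)$. The sample variance computed with $\hat\gamma$ and $\hat v=(\hat A\hat A^*+\lambda)^{-1}\hat A\hat l$ is consistent.

(iii) The condition in (ii) holds if $\mathcal H$ has finite dimension, or $X$ is finitely valued, or model (a) holds.

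**Proof.** The errors $\hat A-A$, $\hat b-b$ and $\hat l-l$ are means of centered iid Hilbert space valued variables with finite second moments, using the Hilbert–Schmidt norm for $\hat A$. They are therefore $O_p(N^{-1/2})$. So is $\xi=\hat b-\hat A\gamma^\dagger$, which is the sample mean of $D\Psi(X)h$.

(i) Let $S=(\hat A^*\hat A+\lambda)^{-1}$, so that $\|\lambda S\|\le1$ and $\|S\hat A^*\|\le1/(2\sqrt\lambda)$. We have
$$\hat\gamma-\gamma^\dagger=S\hat A^*\xi-\lambda S\gamma^\dagger .$$
The first term is $O_p\{(N\lambda)^{-1/2}\}=o_p(1)$. For any $s\in\ell^2$,
$$\|\lambda S\gamma^\dagger\|\le\|\gamma^\dagger-A^*s\|+\|\hat A-A\|\,\|s\|+\tfrac12\sqrt\lambda\,\|s\|.$$
Since $\gamma^\dagger\perp\ker A$, the first term on the right can be made arbitrarily small by the choice of $s$. Hence $\hat\gamma\to\gamma^\dagger$ in probability. With $\bar h$ the sample mean of $h$,
$$\hat\psi=\bar h-\langle\hat l,\hat\gamma-\gamma^\dagger\rangle .$$
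This converges to $Eh$, which equals $\psi$ by Proposition 2(i).

(ii) Let $\rho=\hat b-\hat A\hat\gamma$. Minimality gives $\|\rho\|^2\le\|\xi\|^2+\lambda\|\gamma^\dagger\|^2=o_p(1)$ and $\hat A^*\rho=\lambda\hat\gamma$. Consequently,
$$\langle v,\rho\rangle=\lambda\langle f,\hat\gamma\rangle+\langle(A-\hat A)f,\rho\rangle=o_p(N^{-1/2}).$$
Using $l=A^*v$, the consistency of $\hat\gamma$, and $\hat A(\hat\gamma-\gamma^\dagger)=\xi-\rho$, we obtain
$$\langle\hat l,\hat\gamma-\gamma^\dagger\rangle=\langle v,\hat A(\hat\gamma-\gamma^\dagger)\rangle+o_p(N^{-1/2})=\langle v,\xi\rangle+o_p(N^{-1/2}).$$
Thus $\hat\psi$ equals the sample mean of $qh$ up to $o_p(N^{-1/2})$. Since $h$ is balanced, $E(qh)=\psi$, and the central limit theorem applies.

The vector $v$ is the least norm solution of $A^*v=l$. The argument of (i), with $A^*$ in place of $A$, therefore gives $\hat v\to v$. It follows that $|\hat q_i\hat h_i-q_ih_i|\le o_p(1)\{|\phi(Y_i)|+\|\Phi_i\|\}$ uniformly in $i$, so the sample variance is consistent.

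(iii) In each case $A$ has finite rank. In model (a), this is because $A\gamma$ depends on $\gamma$ only through the finite array $g^\gamma$. For an operator of finite rank, $(\ker A)^\perp$ is the range of $A^*A$. $\Box$

The expansions for different targets can be subtracted to obtain inference for $\theta_R$ and $\theta_M$. In model (a), the number of classes need not be known. One can use a Gaussian kernel space in $y$ at each $(r,m)$ off the target. That space separates finite signed measures, so the proof of Proposition 1(ii) shows that it satisfies (IV-B2).

Enlarging $\mathcal H$ weakens (IV-B2) and strengthens (IV-B1). For consistency, the analyst need not choose between Small's assumptions and ours.

**Corollary.** Let $\phi(y)=y$ and $\mathcal H\supset\mathcal H_0$. Let $Q$ be the minimum of the step 1 criterion over $\mathcal H_0$. Compute $\hat\psi$ with $\mathcal H_0$ if $Q\le\sqrt\lambda$, and with $\mathcal H$ otherwise. This estimator is consistent if either of the following holds:

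- (3) and (IV-A1)–(IV-A3), in which case it is also asymptotically normal at rate $\sqrt N$;
- (IV-B1) and (IV-B2) for $\mathcal H$.

**Proof.** Suppose that (5) has a solution in $\mathcal H_0$. Then $Q=O_p(\lambda)$, so $\mathcal H_0$ is used with probability tending to one. Under the first set of assumptions, Propositions 1 and 5 apply to $\mathcal H_0$. Under the second, the proof of Proposition 5(i) gives convergence to $E\{\phi(Y)-\gamma\}$ for a solution $\gamma\in\mathcal H_0$. This limit is $\psi$ by Proposition 2(i).

If (5) has no solution in $\mathcal H_0$, then the second set of assumptions is in force and $\mathrm{dist}(b,A\mathcal H_0)>0$. On the event $Q\le\sqrt\lambda$, the minimizer has norm at most $\lambda^{-1/4}$, and therefore
$$\mathrm{dist}(b,A\mathcal H_0)\le\lambda^{1/4}+\|\hat b-b\|+\lambda^{-1/4}\|\hat A-A\|=o_p(1).$$
This event thus has probability tending to zero, and Proposition 5 applies to $\mathcal H$. $\Box$

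### 5.4 A numerical example

Let $X_1$ be a fair binary variable, and let $U$ be binary with $s=P(U=1\mid X_1)=1/4+X_1/2$. Let $X_2$ be uniform on $\{-1,0,1\}$ and independent of $(U,X_1)$. With $e$ an independent standard normal variable, suppose that
$$P(M^{(r)}=1\mid U,X)=0.2-0.1X_2^2+r\,(0.2+0.4U+0.05X_2),$$
$$Y^{(r,m)}=U+e+(5-4U)\,m .$$
Every subject has direct effect zero and a positive mediator effect. Model (3), the linear baseline mean and (IV-A1) hold, while (IV-A2) and (IV-A3) fail. Rank similarity also fails, and assignment moves the mediator at every covariate value.

The conditional effects of assignment on $M$ and $Y$ are
$$\tau_M=0.2+0.4s+0.05X_2,\qquad\tau_Y=1-0.4s+0.05X_2(5-4s).$$
Because $\tau_M$ is linear in $X$, the two stage least squares estimates converge to the intercept and slope of the regression of $\tau_Y$ on $\tau_M$. Here $E\tau_M=0.4$, $E\tau_Y=0.8$, $\mathrm{Var}(\tau_M)=7/600$ and $\mathrm{Cov}(\tau_M,\tau_Y)=-1/200$.

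Model (b) and the conditions of Proposition 3(iii) hold, so Proposition 5 applies with the six-dimensional space $\mathcal H_1$. For $m^*=0$ the balanced function is $h=(1-m)y+m(5-y)/3$, with mean $1/2$. For $m^*=1$ it is $h=(1-m)(5-3y)+my$, with mean $7/2$.

| | Direct effect | Mediator effect |
|---|---|---|
| True average | $0$ | $3$ |
| Limit of two stage least squares | $34/35$ | $-3/7$ |
| Limit of the proposed estimator | $0$ | $3$ |

*Table 1. Exact probability limits in the example.*

Two stage least squares gets the sign of the mediator effect wrong, and it attributes more than the whole treatment effect to the direct path.

## 6. Sensitivity Analysis

Condition (IV-B2) can be refuted when (5) has no solution, but it cannot be confirmed from the data. Suppose instead that for some $\gamma_0\in\mathcal H$,
$$E\{\phi(Y)-\gamma_0\mid R,X\}=E\{\phi(Y^*)\mid X\}+\delta_R(X). \tag{7}$$

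**Proposition 6.** Let $w$ be bounded, and suppose that $q=1-Dw(X)$ satisfies $E(q\gamma)=0$ for all $\gamma\in\mathcal H$. Under (7),
$$\psi=E\{q\phi(Y)\}-E\{q\,\delta_R(X)\}.$$
In particular, $|\psi-E\{q\phi(Y)\}|^2\le E(q^2)\,E\{\delta_R(X)^2\}$.

**Proof.** We have $E\{q\phi(Y)\}=E[q\{\phi(Y)-\gamma_0\}]$. Condition on $(R,X)$, substitute (7), and use $E(q\mid X)=1$. The bound is the Cauchy–Schwarz inequality. $\Box$

The weight $q$ of Proposition 5(ii) has the required property, since $A^*v=l$. For a specified square integrable $\delta$, inference follows by replacing $\phi(Y)$ with $\phi(Y)-\delta_R(X)$ in Section 5.3.

Two earlier relaxations are special cases. Small (2011, Proposition 2) retains (IV-A3) and lets the mean direct and mediator effects be linear in $X$, with slopes that we denote by $t_R$ and $t_M$. This corresponds to
$$\delta_r(x)=\big[(r-r^*)t_R+\{E(M\mid R=r,X=x)-m^*\}t_M\big]^T(x-EX).$$
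Alternatively, retain (3) and (IV-A2), and weaken (IV-A3) to $\mathrm{Cov}(\theta_{M_i},M_i^{(1)}-M_i^{(0)}\mid X_i)=0$, as in Reardon and Raudenbush (2013). Then $\delta_0=\delta_1=\mathrm{Cov}(\theta_{M_i},M_i^{(0)}\mid X_i)$ for every target. The correction is always $E\delta_0(X)$, and it cancels from $\theta_R$ and $\theta_M$.

## 7. Discussion

Interactions between baseline covariates and assignment can identify mediation effects even when the covariates modify those effects and subjects select the mediator according to their gains. The instruments must then be applied to a transformation of the outcome that is estimated from the trial. Small's identification result is the case $\mathcal H=\mathcal H_0$. Larger spaces cover latent variable models with no homogeneity or rank restriction.

The method has limits. It assumes that the covariates are related to the potential outcomes only through a confounder about which the outcome is informative, or that (IV-B2) holds for some other reason. It needs more covariate variation than two stage least squares. Propositions 2 and 4 show that this need is unavoidable in the models they cover, although added restrictions such as rank invariance may reduce it.

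Our asymptotic results are pointwise, and we do not claim efficiency or validity under weak instruments. In model (c) we have proved identification of the full distributions, but Proposition 5 estimates only those means for which the chosen space satisfies (IV-B2). We have not reanalyzed the PROSPECT data.
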